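\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\DeclareMathOperator{\EX}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PR}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\hg}{\widehat{\nabla}}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{\textbf{Tight Information-Theoretic Bounds for Zero-Order\\ Stochastic Gradient Estimation in Every Norm}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how accurately the gradient of a smooth function of $d$ variables can be estimated from $T$ noisy function values at adaptively chosen points. For the $\ell_1$ error, Alabdulkareem and Honorio proved a lower bound of $\Omega(\sqrt{d/T})$ and left a gap to the finite difference method. We close this gap. On their class of functions with bounded third derivatives we prove a lower bound of $\Omega(d^{4/3}/T^{1/3}+d^{3/2}/\sqrt T)$. Finite differences are within a factor of $3$ of the minimax error, and are exactly minimax for Gaussian noise when the pure third derivatives vanish. We then let the smoothness have any integer order $k\ge2$ and be measured in an arbitrary norm. For bounded functions and bounded-variance oracles, the minimax error in the dual norm is of order $\min\{1,W/\sqrt T\}^{1-1/k}$, where $W$ is a Gaussian width of the unit ball. The constants depend on neither the norm nor the dimension.
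\end{abstract}

\section{Introduction}

Many procedures in reinforcement learning, simulation and derivative-free optimization need the gradient of a function that can only be evaluated with noise. The usual tool is the finite difference method (FDM), which spends $T/d$ of its $T$ queries on each of the $d$ coordinates. A single query can move all coordinates at once, and can be chosen in the light of earlier answers, so one may suspect that FDM wastes most of its budget.

Alabdulkareem and Honorio \cite{AH} studied this question for the expected $\ell_1$ error. Their main theorem is a lower bound of $\Omega(\sqrt{d/T})$. They also showed that FDM has error $O(d^{4/3}/T^{1/3})$ when the derivatives $\partial_i^3f$ are bounded, and $O(d^{3/2}/\sqrt T)$ when these derivatives vanish. From the gap they concluded that FDM is not minimax optimal.

Several later works bear on this gap. Lam, Li and Zhang \cite{LLZ} obtained the sharp power of $T$ for non-adaptive queries under a Taylor remainder condition, with a polynomial gap in $d$. For strongly convex optimization under Euclidean smoothness, Zhang et al.\ \cite{Zhang} and Loginov et al.\ \cite{Loginov} recently matched the upper bound of Akhavan et al.\ \cite{ACPT}. The ensemble of \cite{Zhang} consists of linear functions multiplied by a radial cutoff. Applied to the problem of \cite{AH}, it gives $\Omega(d^{7/6}/T^{1/3})$, the strongest bound for large $T$ that we can extract from earlier work. Loginov et al.\ also treat non-Euclidean convex optimization. On the $\ell_1$ ball their bounds agree in $d$ up to $\log^2(2d)$, with different exponents in the accuracy. We know of no tight result for the class of \cite{AH}, or for general norms.

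This paper makes three contributions. First, we raise the lower bound of \cite{AH} until it meets the error of FDM, with explicit constants. On the class for which FDM was analyzed there, the conclusion is therefore reversed. Second, we find the minimax rate for every norm and every integer order of smoothness, with no logarithmic loss. The rate is governed by a Gaussian width known from linear bandits \cite{KJKJ,MXJ}. Third, for norms with the symmetries of the cube, which include all $\ell_p$ norms, we find the minimax $\ell_1$ error under Gaussian noise.

\section{Oracle, Models and Function Classes}

Let $\mathcal F$ be a class of differentiable functions on a set $\mathbb S\subseteq\R^d$. An \emph{oracle} $\phi$ answers a query $x\in\mathbb S$ with a fresh draw from a distribution that depends on $x$ and on the unknown $f\in\mathcal F$. This distribution has mean $f(x)$ and variance at most $\sigma^2$, where $\sigma>0$. We write $\mathcal O$ for the set of all such oracles, and $\phi_G$ for the Gaussian oracle, which draws from $\mathcal N(f(x),\sigma^2)$. A \emph{model} $\mathcal M$ makes $T$ queries and returns a vector $\hg\in\R^d$. It may be randomized, and each query may depend on all earlier answers.

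Throughout, $g$ is a standard Gaussian vector, $Z$ is a standard Gaussian variable, and $\gamma_P=\mathcal N(0,P^{-1})$ for a matrix $P\succ0$. Positive constants $c,C$ are absolute, and $c_k,C_k$ depend only on $k$.

\subsection{Minimax Error}

We estimate the gradient at the origin and set
\[
\epsilon_1(\mathcal M,\mathcal F,\phi)=\sup_{f\in\mathcal F}\EX\|\hg-\nabla f(0)\|_1,
\qquad
\epsilon_1^*(\mathcal F,\phi)=\inf_{\mathcal M}\epsilon_1(\mathcal M,\mathcal F,\phi).
\]
The definition in \cite{AH} also takes a supremum over the point of estimation. That can only increase the error, so our lower bounds apply to it.

\subsection{Finite Differences and Their Function Class}

For $K\ge0$ and $0<r\le\infty$, let $\mathcal F_{K,r}$ be the set of $C^3$ functions on $\mathbb S=\{x\in\R^d:\|x\|_\infty\le r\}$ with $|\partial_i^3f|\le K$ for all $i$. This is the hypothesis of Theorems 2 and 3 of \cite{AH}, and $r$ is their $h_r$. We exclude the trivial case in which both $K=0$ and $r=\infty$.

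When $2d$ divides $T$, FDM with step $h\le r$ estimates $\partial_if(0)$ by the average of $T/(2d)$ independent copies of $(\phi(he_i,f)-\phi(-he_i,f))/(2h)$.

\subsection{Smoothness in a General Norm}

Let $\|\cdot\|$ be any norm on $\R^d$, with unit ball $B$ and dual norm $\|z\|_\circ=\max_{v\in B}\langle z,v\rangle$. Define $\epsilon_\circ$ and $\epsilon_\circ^*$ as above, with $\|\cdot\|_\circ$ in place of $\|\cdot\|_1$. Put
\[
[f]_j=\sup_{x\in\R^d}\ \sup_{v_1,\dots,v_j\in B}|\partial_{v_1}\cdots\partial_{v_j}f(x)|,
\qquad [f]_0=\sup_x|f(x)|.
\]
For an integer $k\ge2$ and $K>0$, let
\[
\mathcal H=\{f\in C^k(\R^d):\ [f]_0\le2\sigma,\ [f]_k\le K\},\qquad \mathbb S=\R^d .
\]
The bound $2\sigma$ on the values is the one assumed in Theorem 1 of \cite{AH}. The norm enters our results through the number
\[
W=\inf_{\Sigma\in\mathcal D,\ \Sigma\succ0}w(\Sigma),
\qquad\text{where}\quad
w(P)=\EX\|P^{-1/2}g\|_\circ,\quad
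\mathcal D=\operatorname{conv}\{vv^\top:v\in B\}.
\]
This is the Gaussian width of $B$ under the best experimental design on $B$ \cite{KJKJ,MXJ}. It satisfies
\begin{equation}\label{eq:range}
c\sqrt{d\log(2d)}\le W\le d .
\end{equation}
These bounds appear in \cite{MXJ}, and Appendix~\ref{app:width} contains a short proof.

\section{Main Results}

Our first theorem replaces $\Omega(\sqrt{d/T})$ by a bound that is tight in all of $d,T,K,\sigma$ and $r$.

\begin{theorem}\label{thm:fdm}
For all $d,T\ge1$,
\begin{equation}\label{eq:main}
\epsilon_1^*(\mathcal F_{K,r},\phi_G)\ \ge\
\max\left\{0.26\,d^{4/3}\Big(\frac{K\sigma^2}{T}\Big)^{1/3},\ \sqrt{\frac2\pi}\,\frac{\sigma d^{3/2}}{r\sqrt T}\right\}.
\end{equation}
Suppose that $2d$ divides $T$, and run FDM with step $h=\min\{r,(18\sigma^2d/(K^2T))^{1/6}\}$. For every $\phi\in\mathcal O$, its error on $\mathcal F_{K,r}$ is at most $3$ times the right side of \eqref{eq:main}. If $K=0$ and $\phi=\phi_G$, its error equals the right side of \eqref{eq:main}.
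\end{theorem}

The functions that give the first term have all third partial derivatives, including the mixed ones, bounded by $K$. They are also bounded by $\sigma$ when $T\ge d$. In particular, they lie in the class $\mathcal A_1$ of \cite{LLZ}, in which the second-order Taylor remainder is at most $K\|x\|_1^3/6$. Since $\|z\|_2^2\ge\|z\|_1^2/d$, the minimax mean squared error on that class is $\Omega(d^{5/3}/T^{2/3})$. This matches the upper bound of \cite{LLZ}, whose lower bounds have the factor $d$ for general estimators and $d^{4/3}$ for linear ones.

The second theorem covers all norms at once. For $u>0$ write
\[
\mathcal R(u)=K^{1/k}\left(\sigma\min\Big\{1,\frac{u}{\sqrt T}\Big\}\right)^{1-1/k}.
\]

\begin{theorem}\label{thm:norm}
For all $d,T\ge1$, every integer $k\ge2$ and every norm on $\R^d$, there is an oracle $\phi\in\mathcal O$ with
\[
\epsilon_\circ^*(\mathcal H,\phi)\ge\frac{\mathcal R(W)}{40(16+\sqrt{2k})}.
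\]
Conversely, there is a non-adaptive model $\mathcal M$ with $\epsilon_\circ(\mathcal M,\mathcal H,\phi)\le C_k\mathcal R(W)$ for every $\phi\in\mathcal O$.
\end{theorem}

As in Theorem 1 of \cite{AH}, the oracle in this lower bound is built for the purpose and is not Gaussian. The last theorem returns to Gaussian noise and the $\ell_1$ error. Call a norm \emph{symmetric} if it is invariant under permutations and sign changes of the coordinates.

\begin{theorem}\label{thm:sym}
For a symmetric norm let $\rho_1=\max_{v\in B}\|v\|_1$, $\rho_2=\max_{v\in B}\|v\|_2$ and $V=\sqrt d\,\rho_1/\rho_2$. For all $d,T\ge1$ and every integer $k\ge2$,
\[
c_k\frac d{\rho_1}\mathcal R(V)\le\epsilon_1^*(\mathcal H,\phi_G)\le C_k\frac d{\rho_1}\mathcal R(V),
\]
and the upper bound holds for every $\phi\in\mathcal O$. Moreover, $W\le\sqrt d\,\EX\|g\|_\circ/\rho_2\le10W$.
\end{theorem}

For the $\ell_p$ norm, $1\le p\le\infty$, this gives
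\[
\frac d{\rho_1}=d^{1/p},\qquad V=d^{\min\{1,\,3/2-1/p\}},\qquad
W\asymp V\sqrt{\min\Big\{\frac p{p-1},\log(2d)\Big\}}.
\]
For example, let $k=3$ and $T\ge d^2$. The minimax $\ell_1$ error is then of order $(K\sigma^2/T)^{1/3}$ times $d^{1+1/(3p)}$ for $p\le2$, and times $d^{2/3+1/p}$ for $p\ge2$. Thus FDM has the optimal rate at $p=1$ and at no other $p$. The case $p=2$ is implicit in \cite{ACPT,Zhang,Loginov}, and we do not claim it as new.

\section{Proof of Theorem~\ref{thm:fdm}: Optimality of Finite Differences}

The two terms of \eqref{eq:main} come from two ensembles. The first consists of damped sine waves, and we analyze it through the KL divergence. The second consists of polynomials, and we analyze it through an exact posterior computation. The three lemmas of this section are used again later.

\subsection{Defining the Wave Ensemble}

For $a,h>0$, a matrix $Q\succ0$ and a frequency $\omega\in\R^d$, let
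\begin{equation}\label{eq:wave}
f_\omega(x)=a\sin\Big(\frac{\langle\omega,x\rangle}h\Big)\exp\Big(-\frac{x^\top Qx}{2h^2}\Big).
\end{equation}
Then $|f_\omega|\le a$ and $\nabla f_\omega(0)=a\omega/h$.

The envelope plays the role of the cutoff in \cite{Zhang}. The gain comes from the sine. If $\omega$ is a sign vector and $Q=I$, the linear function $\langle\omega,x\rangle/h$ reaches size $\sqrt d$ under the envelope, and this factor would multiply the derivatives of the envelope. The sine removes the factor without changing the gradient at the origin.

\begin{lemma}\label{lem:wave}
Let $\xi\sim\mathcal N(0,Q)$. Then $f_\omega(x)=a\EX\sin(\langle\omega+\xi,x\rangle/h)$, and for all $v_1,\dots,v_k$,
\[
|\partial_{v_1}\cdots\partial_{v_k}f_\omega(x)|\le ah^{-k}\max_j\EX|\langle\omega+\xi,v_j\rangle|^k .
\]
\end{lemma}
\begin{proof}
The identity is the imaginary part of the formula for the characteristic function of $\omega+\xi$. Differentiating under the expectation bounds the derivative by $ah^{-k}\EX\prod_j|\langle\omega+\xi,v_j\rangle|$. H\"older's inequality finishes the proof.
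\end{proof}

\subsection{Bounding the KL Divergence}

The next lemma is Assouad's method \cite{Tsybakov}. As in \cite{Shamir,Zhang}, adaptivity is handled by summing over all neighbors of a vertex before maximizing over the query.

\begin{lemma}\label{lem:assouad}
Let $\delta,\lambda>0$, $Q=\lambda^2I$ and $a\le\frac{\sqrt\ee}2\,\frac\lambda\delta\,\sigma\sqrt{d/T}$. Under $\phi_G$, every model has expected $\ell_1$ error at least $ad\delta/(2h)$ on one of the functions $f_{\delta\alpha}$, $\alpha\in\{-1,1\}^d$.
\end{lemma}
\begin{proof}
Let $\alpha^i$ be $\alpha$ with its $i$-th sign flipped. The sine is $1$-Lipschitz and $t\ee^{-t}\le1/\ee$, so for every $x$,
\[
\sum_{i=1}^d\big(f_{\delta\alpha}(x)-f_{\delta\alpha^i}(x)\big)^2
\le\frac{4a^2\delta^2\|x\|_2^2}{h^2}\,\ee^{-\lambda^2\|x\|_2^2/h^2}
\le\frac{4a^2\delta^2}{\ee\lambda^2}\le\frac{\sigma^2d}T .
\]
Let $\mathcal P_\alpha$ be the joint law of the model's randomness, queries and answers under $f_{\delta\alpha}$. By the chain rule,
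\[
\sum_iKL(\mathcal P_\alpha\|\mathcal P_{\alpha^i})
=\frac1{2\sigma^2}\EX_\alpha\sum_{t=1}^T\sum_i\big(f_{\delta\alpha}(x_t)-f_{\delta\alpha^i}(x_t)\big)^2\le\frac d2 .
\]
The Pinsker and Cauchy--Schwarz inequalities give $\sum_iTV(\mathcal P_\alpha,\mathcal P_{\alpha^i})\le d/2$. Put $\tau=a\delta/h$, so that $\nabla f_{\delta\alpha}(0)=\tau\alpha$. Since $|z-\tau|+|z+\tau|\ge2\tau$ for all real $z$,
\[
\EX_\alpha|\hg_i-\tau\alpha_i|+\EX_{\alpha^i}|\hg_i+\tau\alpha_i|\ge2\tau\big(1-TV(\mathcal P_\alpha,\mathcal P_{\alpha^i})\big).
\]
Summing over $i$ and averaging over $\alpha$ shows that the average error is at least $\tau d/2$.
\end{proof}

\subsection{Computing the Posterior under Adaptive Queries}

Anderson's inequality \cite{Anderson} states that $\gamma_P(\mathcal K+z)\le\gamma_P(\mathcal K)$ for every origin-symmetric convex set $\mathcal K$ and every $z$. It implies that $\gamma_P(\mathcal K)$ is nondecreasing, and $w(P)$ nonincreasing, in the positive semidefinite order. The following consequence is standard.

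\begin{lemma}\label{lem:post}
Let $\theta\sim\gamma_{P_0}$, a random seed $U$, and standard Gaussians $Z_1,\dots,Z_T$ be independent. Let $z_t=\langle\theta,u_t\rangle+Z_t$, where $u_t\in\R^d$ is a function of $(U,z_1,\dots,z_{t-1})$, and put $P=P_0+\sum_tu_tu_t^\top$. For every function $\widehat\theta$ of $(U,z_1,\dots,z_T)$, every norm $N$ and every $\tau>0$,
\[
\PR\big(N(\widehat\theta-\theta)\le\tau\mid U,z_1,\dots,z_T\big)\le\gamma_P(N\le\tau).
\]
\end{lemma}
\begin{proof}
The conditioning fixes every $u_t$. The conditional density of $\theta$ is proportional to $\exp(-\frac12\theta^\top P_0\theta-\frac12\sum_t(z_t-\langle\theta,u_t\rangle)^2)$. Hence the conditional law is a translate of $\gamma_P$, and Anderson's inequality applies.
\end{proof}

\subsection{Concluding the Proof of Theorem~\ref{thm:fdm}}

Write $s=\sigma\sqrt{d/T}$.

\paragraph{The first term.}
Let $K>0$. Take $\delta=\lambda=1$, $a=\sqrt\ee\,s/2$ and $h^3=\sqrt{20}\,a/K$. We have
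\[
\EX|1+Z|^3\le\big(\EX(1+Z)^2\,\EX(1+Z)^4\big)^{1/2}=\sqrt{20}.
\]
By Lemma~\ref{lem:wave}, all third partial derivatives of $f_\alpha$ are at most $K$ in absolute value, so the restriction of $f_\alpha$ to $\mathbb S$ lies in $\mathcal F_{K,r}$. Lemma~\ref{lem:assouad} gives
\[
\epsilon_1^*(\mathcal F_{K,r},\phi_G)\ge\frac{ad}{2h}=\Big(\frac{\ee}{32\sqrt{20}}\Big)^{1/3}d\,(Ks^2)^{1/3}\ge0.26\,d\,(Ks^2)^{1/3}.
\]

\paragraph{The second term.}
Let $r<\infty$, and define $\psi:\mathbb S\to\R^d$ by
\[
\psi_i(x)=x_i\prod_{j\ne i}\Big(1-\frac{x_j^2}{r^2}\Big).
\]
For every $\theta\in\R^d$, the polynomial $\langle\theta,\psi(x)\rangle$ has degree at most two in each variable, so it lies in $\mathcal F_{0,r}\subseteq\mathcal F_{K,r}$. Its gradient at the origin is $\theta$. With $q_j=x_j^2/r^2\in[0,1]$,
\[
\|\psi(x)\|_2^2\le r^2\sum_iq_i\prod_{j\ne i}(1-q_j)\le r^2,
\]
because the sum is the probability that exactly one of $d$ independent events with probabilities $q_j$ occurs.

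Apply Lemma~\ref{lem:post} with $P_0=\eta I$ and $u_t=\psi(x_t)/\sigma$. Then $\tr P\le d(\eta+r^2/s^2)$. Integrating over $\tau$, the conditional expected $\ell_1$ error is at least
\[
\sqrt{\frac2\pi}\sum_i\sqrt{(P^{-1})_{ii}}\ \ge\ \sqrt{\frac2\pi}\sum_iP_{ii}^{-1/2}\ \ge\ \sqrt{\frac2\pi}\,\frac d{\sqrt{\eta+r^2/s^2}} .
\]
Here we used $(P^{-1})_{ii}P_{ii}\ge1$ and the convexity of $t\mapsto t^{-1/2}$. The worst-case error is at least the average error under the prior. Letting $\eta\to0$ gives $\sqrt{2/\pi}\,ds/r$, which proves \eqref{eq:main}.

\paragraph{The error of FDM.}
This computation is the one in \cite{AH,LLZ}. Each coordinate of FDM has bias at most $Kh^2/6$ and variance at most $s^2/h^2$. The chosen step satisfies $K^2h^6\le18s^2$, so the mean squared error of each coordinate is at most $3s^2/(2h^2)$. The $\ell_1$ error is therefore at most
\[
\sqrt{\frac32}\,\frac{ds}h=\max\left\{\Big(\frac3{16}\Big)^{1/6}d\,(Ks^2)^{1/3},\ \sqrt{\frac32}\,\frac{ds}r\right\}.
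\]
Now $(3/16)^{1/6}<0.76<3\cdot0.26$ and $\sqrt{3/2}<3\sqrt{2/\pi}$. Finally, if $K=0$ and $\phi=\phi_G$, the error in each coordinate has law $\mathcal N(0,s^2/r^2)$, so the expected $\ell_1$ error is exactly $\sqrt{2/\pi}\,ds/r$. \qed

\section{Proof of Theorem~\ref{thm:norm}: The Minimax Rate in Every Norm}

For the lower bound, we first find one ellipsoid that limits information as strongly as the ball $B$ does, and use it as the envelope in \eqref{eq:wave}. We then build an oracle whose answers can be computed from a linear Gaussian experiment, although $f_\omega$ is not linear in $\omega$. For the upper bound, we smooth $f$ with a Gaussian whose covariance is a multiple of a matrix in $\mathcal D$.

\subsection{Choosing the Envelope}

We use the strong (B)-theorem of Cordero-Erausquin, Fradelizi and Maurey \cite{CFM}: for every origin-symmetric convex set $\mathcal K\subseteq\R^d$, the function
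\[
(t_1,\dots,t_d)\mapsto\gamma_I\big(\operatorname{diag}(\ee^{t_1},\dots,\ee^{t_d})\,\mathcal K\big)
\]
is log-concave on $\R^d$. Selecting an ellipsoid by optimizing a Gaussian measure is in the spirit of \cite{Bobkov}. For $\tau>0$ let
\[
\mathcal U_\tau=\{P\succ0:\ \gamma_P(\|\cdot\|_\circ\le\tau)>1/2\}.
\]

\begin{lemma}\label{lem:convex}
The set $\mathcal U_\tau$ is a nonempty, open and convex set of symmetric matrices, and it is closed under adding positive semidefinite matrices. If $w(P)<\tau/2$ then $P\in\mathcal U_\tau$. If $P\in\mathcal U_\tau$ then $w(P)\le5\tau/2$.
\end{lemma}
\begin{proof}
Openness follows from continuity, and closure under addition from Anderson's inequality. Markov's inequality gives the first implication, and hence nonemptiness.

For convexity, let $P_0,P_1\in\mathcal U_\tau$ and $t\in[0,1]$. Write $P_i=A^\top D_iA$ with $A$ invertible and $D_0,D_1$ positive diagonal. Let $\mathcal K=\{\|\cdot\|_\circ\le\tau\}$. For positive diagonal $D$ we have $\gamma_{A^\top DA}(\mathcal K)=\gamma_I(D^{1/2}A\mathcal K)$. The strong (B)-theorem for $A\mathcal K$ therefore shows that $A^\top D_0^{1-t}D_1^tA\in\mathcal U_\tau$. Since $(1-t)D_0+tD_1\succeq D_0^{1-t}D_1^t$, we get $(1-t)P_0+tP_1\in\mathcal U_\tau$.

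Finally, let $P\in\mathcal U_\tau$ and $\Lambda=\max_{v\in B}\|P^{-1/2}v\|_2$. Looking only at a maximizing $v$ gives $\PR(\Lambda|Z|\le\tau)>1/2$, so $\Lambda\le3\tau/2$. The variable $\|P^{-1/2}g\|_\circ$ has median at most $\tau$. It is a $\Lambda$-Lipschitz function of $g$, so its variance is at most $\Lambda^2$ by the Gaussian Poincar\'e inequality. A mean is within one standard deviation of a median, so $w(P)\le\tau+\Lambda\le5\tau/2$.
\end{proof}

\begin{lemma}\label{lem:ellipsoid}
There is $Q\succ0$ such that $v^\top Qv\le2$ for all $v\in B$, and
\[
\gamma_P(\|\cdot\|_\circ\le W/3)\le1/2\qquad\text{for all $P\succ0$ with }\tr(QP)\le1 .
\]
\end{lemma}
\begin{proof}
Every $P\in\mathcal U_{W/3}$ has $w(P)\le5W/6<W$. Thus the open convex set $\mathcal U_{W/3}$ is disjoint from the convex set $\mathcal D$. By separation, there are a symmetric matrix $Q_0\ne0$ and a number $\kappa$ with
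\[
\tr(Q_0\Sigma)\le\kappa<\tr(Q_0P)\qquad\text{for all }\Sigma\in\mathcal D,\ P\in\mathcal U_{W/3}.
\]
We may add any positive semidefinite matrix to $P$, so $Q_0\succeq0$. Since $B$ has interior points, $\kappa>0$, and we rescale so that $\kappa=1$. Take $Q=Q_0+\eta I$ with $\eta>0$ so small that $v^\top Qv\le2$ on $B$. If $P\succ0$ and $\tr(QP)\le1$, then $\tr(Q_0P)\le1$, so $P\notin\mathcal U_{W/3}$.
\end{proof}

\subsection{Constructing the Oracle}

Use \eqref{eq:wave} with the matrix $Q$ of Lemma~\ref{lem:ellipsoid} and with
\[
q=\min\{1,W^2/T\},\qquad a=\sigma\sqrt q,\qquad h=(16+\sqrt{2k})\,(a/K)^{1/k}.
\]
Since $(\EX|Z|^k)^{1/k}\le\sqrt k$, Lemma~\ref{lem:wave} shows that
\begin{equation}\label{eq:member}
f_\omega\in\mathcal H\qquad\text{whenever }\|\omega\|_\circ\le16 .
\end{equation}
On each query the oracle draws independent $b\sim\mathrm{Bernoulli}(q)$ and $\xi\sim\mathcal N(0,Q)$, and returns
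\begin{equation}\label{eq:oracle}
\phi(x,f_\omega)=\frac{ab}q\,\sin\Big(\frac{\langle\omega+\xi,x\rangle}h\Big).
\end{equation}
This is well defined because $f_\omega$ determines $\omega$. On all other functions the oracle returns exact values. By Lemma~\ref{lem:wave}, the mean of \eqref{eq:oracle} is $f_\omega(x)$. Its second moment is at most $a^2/q=\sigma^2$, so $\phi\in\mathcal O$.

Answering rarely and rescaling is a familiar device in oracle lower bounds; see for instance \cite{Arjevani}. Here it lets us place all the Gaussian noise inside the sine.

\subsection{Lower Bounding the Error of Any Model}

Choose $\Sigma_1\in\mathcal D$ with $\Sigma_1\succ0$ and $w(\Sigma_1)<2W$. Draw $\omega\sim\gamma_{W^2\Sigma_1}$, and run any model against \eqref{eq:oracle}.

Let the seed $U$ consist of the model's randomness and the bits $b_1,\dots,b_T$. Put $u_t=b_tx_t/(x_t^\top Qx_t)^{1/2}$, with $u_t=0$ if $x_t=0$, and let $z_t=\langle\omega,u_t\rangle+Z_t$. Given $\omega$ and the past, the $t$-th answer has the same law as
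\[
\frac{ab_t}q\,\sin\Big(\frac{(x_t^\top Qx_t)^{1/2}\,z_t}h\Big).
\]
We may therefore generate the whole interaction from $(U,z_1,\dots,z_T)$. Lemma~\ref{lem:post} applies to $\widehat\omega=(h/a)\hg$, with $P=W^2\Sigma_1+\sum_tu_tu_t^\top$. Since $\tr(Q\Sigma_1)\le2$ and $u_t^\top Qu_t\le b_t$,
\[
\tr(QP)\le2W^2+\sum_tb_t .
\]
We have $\EX\sum_tb_t\le W^2$ and $\EX\|\omega\|_\circ\le2$. So each of the events $\sum_tb_t>8W^2$ and $\|\omega\|_\circ>16$ has probability at most $1/8$.

The first event is determined by $U$. Outside it, Lemma~\ref{lem:ellipsoid} applies to $P/(10W^2)$ and gives
\[
\gamma_P\Big(\|\cdot\|_\circ\le\frac1{3\sqrt{10}}\Big)\le\frac12 .
\]
As $3\sqrt{10}<10$, Lemma~\ref{lem:post} yields
\[
\PR\Big(\|\widehat\omega-\omega\|_\circ>\frac1{10}\ \text{ and }\ \|\omega\|_\circ\le16\Big)\ge1-\frac12-\frac18-\frac18=\frac14 .
\]
Hence there is a fixed $\omega$ with $\|\omega\|_\circ\le16$ under which $\|\widehat\omega-\omega\|_\circ>1/10$ with probability at least $1/4$. By \eqref{eq:member}, $f_\omega\in\mathcal H$. The expected error on this function is at least
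\[
\frac a{40h}=\frac{K^{1/k}a^{1-1/k}}{40(16+\sqrt{2k})}=\frac{\mathcal R(W)}{40(16+\sqrt{2k})},
\]
which is the lower bound of Theorem~\ref{thm:norm}.

\subsection{Defining an Estimator and Bounding Its Bias}

The estimator combines Gaussian smoothing \cite{NS} with the classical cancellation of bias across several scales \cite{Fabian}. Let $m=\lfloor k/2\rfloor$, assume $T\ge m$, and put $n=\lfloor T/m\rfloor$. Fix $h>0$ and $\Sigma\in\mathcal D$ with $\Sigma\succ0$. For $j\le m$ and $t\le n$, draw independent standard Gaussian vectors $g_{jt}$, and let $y_{jt}$ be the answer at $h\sqrt{2j}\,\Sigma^{1/2}g_{jt}$. Return
\begin{equation}\label{eq:est}
\hg=\sum_{j=1}^m(-1)^{j+1}\binom mj\frac1{nh\sqrt{2j}}\sum_{t=1}^ny_{jt}\,\Sigma^{-1/2}g_{jt}.
\end{equation}
The queries can have norm of order $h\sqrt d$, as happens for $\ell_1$. A Taylor expansion at the origin would therefore lose powers of $d$. The heat semigroup avoids this loss.

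We recall the Landau--Kolmogorov inequality $\|\varphi^{(j)}\|_\infty\le C_k\|\varphi\|_\infty^{1-j/k}\|\varphi^{(k)}\|_\infty^{j/k}$ for $\varphi\in C^k(\R)$ and $0<j<k$. Applied along lines, together with polarization, it shows that every $f\in\mathcal H$ has bounded derivatives of all orders up to $k$. For $j=1$ it gives
\begin{equation}\label{eq:LK}
\|\nabla f(0)\|_\circ\le C_kK^{1/k}\sigma^{1-1/k}.
\end{equation}

\begin{lemma}\label{lem:bias}
For $f\in\mathcal H$ and $\phi\in\mathcal O$, the estimator \eqref{eq:est} satisfies $\|\EX\hg-\nabla f(0)\|_\circ\le2Kh^{k-1}$.
\end{lemma}
\begin{proof}
Let $H_t\varphi(x)=\EX\varphi(x+\sqrt{2t}\,\Sigma^{1/2}g)$, and write $H=H_{h^2}$. Gaussian integration by parts gives
\[
\nabla H^jf(0)=\frac{\EX[f(h\sqrt{2j}\,\Sigma^{1/2}g)\,\Sigma^{-1/2}g]}{h\sqrt{2j}} .
\]
Thus $\nabla f(0)-\EX\hg=\nabla F(0)$, where $F=(I-H)^mf$.

Write $\Sigma$ as a convex combination $\sum_i\lambda_iv_iv_i^\top$ with $v_i\in B$. The generator of $H_t$ is $\mathcal L=\sum_i\lambda_i\partial_{v_i}^2$, and $(H-I)\varphi=\int_0^{h^2}H_t\mathcal L\varphi\,dt$. Each $H_t$ commutes with derivatives and does not increase the supremum norm. Hence
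\[
[(I-H)\varphi]_j\le h^2[\varphi]_{j+2}\qquad\text{and}\qquad[(I-H)\varphi]_j\le2[\varphi]_j .
\]
If $k=2m+1$, we use the first inequality $m$ times and get $[F]_1\le Kh^{k-1}$. If $k=2m$, the two inequalities give $[F]_0\le Kh^k$ and $[F]_2\le2Kh^{k-2}$. Then for $v\in B$, Taylor's formula gives
\[
|\partial_vF(0)|\le\frac{|F(hv)-F(-hv)|}{2h}+\frac h2[F]_2\le2Kh^{k-1}.\qedhere
\]
\end{proof}

\subsection{Concluding the Proof of Theorem~\ref{thm:norm}}

It remains to bound the fluctuations of \eqref{eq:est}. The noise has only two moments, and its law may depend on the query. The next lemma, proved in Appendix~\ref{app:sum}, deals with this.

\begin{lemma}\label{lem:sum}
Let $N$ be a norm on $\R^d$ with $N\le\Lambda\|\cdot\|_2$. Let $(y_t,g_t)$, $t\le n$, be independent copies of a pair $(y,g)$ in which $g$ is standard Gaussian and $\EX[y^2\mid g]\le1$. Then
\[
\EX N\Big(\sum_{t=1}^n(y_tg_t-\EX[yg])\Big)\le C\sqrt n\,\Big(\EX N(g)+\Lambda\sqrt{\log(2d)}\Big).
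\]
\end{lemma}

If $T<\max\{m,W^2\}$, then $\min\{1,W/\sqrt T\}\ge c_k$ by \eqref{eq:range}. In this case \eqref{eq:LK} shows that the output $\hg=0$ has error at most $C_k\mathcal R(W)$.

Otherwise, let $\Sigma_2$ maximize the determinant on $\mathcal D$. Differentiating $\log\det$ at $\Sigma_2$ in the direction $vv^\top-\Sigma_2$ gives the Kiefer--Wolfowitz bound \cite{KW}
\begin{equation}\label{eq:KW}
v^\top\Sigma_2^{-1}v\le d\qquad\text{for all }v\in B .
\end{equation}
Use \eqref{eq:est} with $\Sigma=(\Sigma_1+\Sigma_2)/2$, and let $N(z)=\|\Sigma^{-1/2}z\|_\circ$. Since $\Sigma\succeq\Sigma_1/2$, we have $\EX N(g)\le3W$. Since $\Sigma\succeq\Sigma_2/2$, we may take $\Lambda=\sqrt{2d}$. Also $\EX[y_{jt}^2\mid g_{jt}]\le5\sigma^2$. Lemmas~\ref{lem:bias} and~\ref{lem:sum}, followed by \eqref{eq:range}, give
\[
\EX\|\hg-\nabla f(0)\|_\circ\le2Kh^{k-1}+C_k\frac{\sigma\big(W+\sqrt{d\log(2d)}\big)}{h\sqrt T}\le2Kh^{k-1}+C_k\frac{\sigma W}{h\sqrt T}.
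\]
The choice $h^k=\sigma W/(K\sqrt T)$ makes this at most $C_k\mathcal R(W)$. \qed

\section{Proof of Theorem~\ref{thm:sym}: Symmetric Norms and a Gaussian Oracle}

\paragraph{Lower bound.}
Take
\[
\delta=\frac1{\rho_1},\qquad\lambda=\frac1{\rho_2},\qquad a=\frac\sigma2\min\Big\{1,\frac V{\sqrt T}\Big\},\qquad h=(1+\sqrt k)\Big(\frac aK\Big)^{1/k}.
\]
For $v\in B$ we have $|\langle\delta\alpha,v\rangle|\le1$ and $\lambda\|v\|_2\le1$, so Lemma~\ref{lem:wave} with $Q=\lambda^2I$ gives $f_{\delta\alpha}\in\mathcal H$. Since $\lambda\sqrt d/\delta=V$, Lemma~\ref{lem:assouad} applies. The minimax error is thus at least $ad/(2\rho_1h)\ge c_k(d/\rho_1)\mathcal R(V)$.

\paragraph{Upper bound.}
Take $v\in B$ with nonnegative entries and $\|v\|_1=\rho_1$. Averaging over permutations and then changing signs shows that $(\rho_1/d)\alpha\in B$ for every sign vector $\alpha$. Therefore
\begin{equation}\label{eq:compare}
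\|z\|_1\le(d/\rho_1)\|z\|_\circ\qquad\text{for all }z .
\end{equation}
Next take $v\in B$ with $\|v\|_2=\rho_2$. Averaging $vv^\top$ over signed permutations shows that $\Sigma_0=(\rho_2^2/d)I$ lies in $\mathcal D$.

Note that $V\ge1$. If $T<\max\{m,V^2\}$, the output $0$ suffices by \eqref{eq:LK} and \eqref{eq:compare}. Otherwise use \eqref{eq:est} with $\Sigma=\Sigma_0$. Under any oracle, each coordinate of $\hg$ has standard deviation at most $C_k\sigma\sqrt d/(\rho_2h\sqrt T)$. With Lemma~\ref{lem:bias} and \eqref{eq:compare}, this gives
\[
\EX\|\hg-\nabla f(0)\|_1\le\frac d{\rho_1}\Big(2Kh^{k-1}+C_k\frac{\sigma V}{h\sqrt T}\Big).
\]
Choosing $h^k=\sigma V/(K\sqrt T)$ proves the upper bound.

\paragraph{The width.}
By definition, $W\le w(\Sigma_0)=\sqrt d\,\EX\|g\|_\circ/\rho_2$. Conversely, $w(\Sigma_1)<2W$, so $\Sigma_1\in\mathcal U_{4W}$ by Lemma~\ref{lem:convex}. This set is convex and invariant under conjugation by signed permutations, so it contains $(\tr\Sigma_1/d)I$. Since $\tr\Sigma_1\le\rho_2^2$, it also contains $\Sigma_0$. Lemma~\ref{lem:convex} now gives $w(\Sigma_0)\le10W$. \qed

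\section{Concluding Remarks}

An estimator can beat FDM by more than a constant factor only under assumptions stronger than bounds on the third partial derivatives. Theorem~\ref{thm:sym} gives a scale of such assumptions. Another example is the class of polynomials of \emph{total} degree two on the cube, which is much smaller than $\mathcal F_{0,r}$. There, when a Hadamard matrix of order $d$ exists, central differences along its rows gain a factor $\sqrt d$ over FDM, as in classical weighing designs. For that class the improvement anticipated in \cite{AH} does exist.

Three questions remain open. We do not know whether the lower bound of Theorem~\ref{thm:norm} holds for every norm under the Gaussian oracle. The proof of Lemma~\ref{lem:bias} uses an integer order $k$, and fractional orders may behave differently outside Euclidean geometry. Finally, for $K>0$, Theorem~\ref{thm:fdm} locates the minimax constant only within a factor of $3$.

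\appendix

\section{Details about the Width Bounds \eqref{eq:range}}\label{app:width}

By \eqref{eq:KW}, $W\le w(\Sigma_2)\le\sqrt d\,\EX\|g\|_2\le d$.

For the lower bound, let $\Sigma=\sum_i\lambda_iv_iv_i^\top\succ0$ be a convex combination with $v_i\in B$, and put $u_i=\Sigma^{-1/2}v_i$. Every orthogonal projection $\Pi$ satisfies $\sum_i\lambda_i\|\Pi u_i\|_2^2=\operatorname{rank}\Pi$. We can therefore select $\lceil d/2\rceil$ of the $u_i$ one at a time, each at distance at least $\sqrt{d/2}$ from the span of the earlier ones. Together with $0$, they form a $\sqrt{d/2}$-separated subset of $\Sigma^{-1/2}B$. Sudakov's inequality \cite{LT} states that $\EX\max_{u\in A}\langle g,u\rangle\ge c\eta\sqrt{\log|A|}$ for every finite $\eta$-separated set $A$. Hence $w(\Sigma)\ge c\sqrt{d\log(2d)}$.

\section{Details about the Fluctuation Bound in Lemma~\ref{lem:sum}}\label{app:sum}

By symmetrization \cite{LT}, it suffices to bound $\EX N(\sum_t\varepsilon_ty_tg_t)$, where the $\varepsilon_t$ are independent uniform signs. Let $J=\lceil\frac32\log_2d\rceil$ and $\tau_j=2^{-j}\sqrt n$. We split the sum into three parts according to the size of $|y_t|$.

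\paragraph{Terms with $|y_t|>\tau_0$.}
We have $\EX[|y|\,1\{|y|>\sqrt n\}\mid g]\le1/\sqrt n$. By the triangle inequality, these terms contribute at most $\sqrt n\,\EX N(g)$.

\paragraph{Terms with $\tau_J<|y_t|\le\tau_0$.}
Set $\bar y=\tau_j$ if $\tau_{j+1}<|y|\le\tau_j$ for some $0\le j<J$, and $\bar y=0$ otherwise. Then $\EX[\bar y^2\mid g]\le4$. By the contraction principle for random signs \cite{LT}, these terms contribute at most $\EX N(\sum_t\varepsilon_t\bar y_tg_t)$.

Let $\mu_j=\tau_j^2\,\PR(\bar y=\tau_j)/4$, and ignore indices with $\mu_j=0$. Since $\PR(\bar y=\tau_j\mid g)\le4/\tau_j^2$, the law of $g$ given $\bar y=\tau_j$ has density at most $1/\mu_j$ with respect to $\gamma_I$. Its KL divergence from $\gamma_I$ is thus at most $\log(1/\mu_j)$.

Talagrand's inequality \cite{Talagrand} states that any law $\nu$ can be coupled with $\gamma_I$ at mean squared Euclidean distance at most $2KL(\nu\|\gamma_I)$. Apply it conditionally on each value of $\bar y$, using any coupling when $\bar y=0$. We obtain a standard Gaussian vector $g'$, independent of $\bar y$, with
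\[
\EX\big[\bar y^2\|g-g'\|_2^2\big]\le\sum_{j<J}8\mu_j\log(1/\mu_j)\le3J .
\]
Take independent copies $(\bar y_t,g_t,g_t')$, independent of the signs. Given the $\varepsilon_t$ and $\bar y_t$, the sum $\sum_t\varepsilon_t\bar y_tg_t'$ has law $\mathcal N(0,\sum_t\bar y_t^2\,I)$. Therefore
\begin{align*}
\EX N\Big(\sum_t\varepsilon_t\bar y_tg_t\Big)
&\le\EX\Big[\Big(\sum_t\bar y_t^2\Big)^{1/2}\Big]\,\EX N(g)+\Lambda\,\EX\Big\|\sum_t\varepsilon_t\bar y_t(g_t-g_t')\Big\|_2\\
&\le2\sqrt n\,\EX N(g)+\Lambda\sqrt{3nJ}.
\end{align*}

\paragraph{Terms with $|y_t|\le\tau_J$.}
We use Lindeberg's replacement method. The vectors $X_t=\varepsilon_ty_t1\{|y_t|\le\tau_J\}g_t$ are centered and have covariance $\Gamma\preceq I$. Since $\tau_J\le\sqrt n\,d^{-3/2}$,
\[
\EX\|X_t\|_2^3\le\tau_J\,\EX\|g\|_2^3\le C\sqrt n .
\]
Let $Y_t\sim\mathcal N(0,\Gamma)$ be independent. From $\EX\|Y_t\|_2^4\le3(\tr\Gamma)^2$ we get $\EX\|Y_t\|_2^3\le3(\tr\Gamma)^{3/2}\le3\EX\|X_t\|_2^3$.

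Let $\Phi(z)=\EX N(z+\sqrt n\,g)$, so that $\Phi\ge N$ by Jensen's inequality. For a Euclidean unit vector $v$, two Gaussian integrations by parts give
\[
|\partial_v^3\Phi(z)|=\frac1n\Big|\EX\big[\partial_vN(z+\sqrt n\,g)\,(\langle g,v\rangle^2-1)\big]\Big|\le\frac{2\Lambda}n .
\]
Replace the $X_t$ by the $Y_t$ one at a time. The first two moments agree, so by Taylor's formula each replacement changes the expectation of $\Phi$ by at most $C\Lambda/\sqrt n$. Hence
\[
\EX N\Big(\sum_tX_t\Big)\le\EX\Phi\Big(\sum_tY_t\Big)+C\Lambda\sqrt n\le2\sqrt n\,\EX N(g)+C\Lambda\sqrt n,
\]
where the last step uses $\Gamma\preceq I$. Adding the three parts and using $J\le C\log(2d)$ proves the lemma. \qed

\end{document}
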